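\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[itemize]{noitemsep}
\setlist[enumerate]{noitemsep}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\df}{def}

\title{Coalition-Stable Seating Arrangements with Tables of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that agents rank one another and judge a seat by their best neighbour. Glitzner recently showed that a planner who may design the tables can always prevent pairs of agents from walking out, using tables of three seats. That guarantee does not cover larger groups, and preventing all groups from walking out can require seating everybody at one table.

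We prove that for every $k\geq2$ and all preferences, there is an arrangement on tables of $O(k^2\log k)$ seats that no coalition of at most $k$ agents can leave to the strict benefit of all its members. The bound does not depend on the number of agents. With tables of fewer than $6k^3$ seats, no agent needs more than three neighbours. These are existence results. They combine Scarf's lemma with new rounding theorems for fractional cycle tilings of digraphs, the first of which is optimal up to a factor $O(\log^2k)$.

We also show where such guarantees end. For $k\geq 3$, no bound on the table size suffices for rows, round tables or grids. If agents instead care about their second-best neighbour, or add up non-negative valuations, then for some constant $k$ no bound suffices for tables of any shape.
\end{abstract}

\noindent\textbf{Keywords:} seat arrangement; coalition formation; core stability; Scarf's lemma.

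\section{Introduction}

\subsection{Motivation}

A planner has to divide agents among dinner tables, teams or flats, and each agent mainly wants one good companion. Groups of two will not always do, since an instance of {\sc Stable Roommates} may have no stable matching. Glitzner~\cite{glitzner} showed that a little freedom of design removes this obstacle. By cutting up a stable partition~\cite{tan}, he seats any set of agents on paths of at most three vertices so that no two agents prefer each other to their best neighbours.

Such an arrangement can still fall apart. If $a$ would rather be with $b$, $b$ with $c$, and $c$ with $a$, then all three gain by leaving together. Section~2.3 of~\cite{glitzner} acknowledges these coalitions and argues that they are hard to organise, in part because they can be very large. This is a good reason to disregard coalitions of a hundred agents, but a weaker one for coalitions of three or four. We therefore ask:

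\begin{center}
\fbox{\parbox{0.9\textwidth}{If at most $k$ agents can coordinate a departure, can the planner always achieve stability with tables whose size depends only on $k$? If so, what must the tables look like?}}
\end{center}

The method for pairs gives no answer. It relies on the fact that two adjacent agents in a stable partition are each good enough for the other. For $k\geq3$, agent $a$ may need to sit next to $b$, who needs $c$, who needs $d$, and so on. These chains cannot be cut, so each of them has to be steered into a cycle before its table grows too large.

\subsection{Our Contributions}

Call an arrangement \emph{$k$-stable} if there is no coalition of at most $k$ agents in which every member strictly prefers some other member to their best neighbour. The case $k=2$ is the notion of~\cite{glitzner}. Our main result answers the first question for all $k$. Preferences may contain ties.

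\begin{theorem}\label{thm:main}
For every $k\geq2$, every preference system has a $k$-stable arrangement in which each table has $O(k^2\log k)$ seats. No seat is empty, and each table is either a tree or has exactly one cycle, of length at most $k$.
\end{theorem}

Some growth with $k$ is necessary: there are instances with $n$ agents in which every $k$-stable arrangement uses at most $\lceil n/k\rceil$ tables (Proposition~\ref{prop:cyclic}).

A physical seat has few neighbours, so we also bound the degree. A \emph{sun} consists of a vertex, an edge or a cycle, with at most one pendant path attached to each of its vertices.

\begin{theorem}\label{thm:suns}
For every $k\geq2$, every preference system has a $k$-stable arrangement, without empty seats, in which each table is a sun with fewer than $6k^3$ seats. In particular, every agent has at most three neighbours.
\end{theorem}

Three neighbours cannot be reduced to two, and none of the cycle lengths allowed in Theorem~\ref{thm:main} can be dispensed with. This holds even if seats may be left empty.

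\begin{theorem}\label{thm:shape}
Let $3\leq\ell\leq k$ and $s\geq2$. There is a strict preference system with the following property. Every seating graph that has at most $s$ seats per table and admits a $k$-stable arrangement contains, as a subgraph, a cycle of length $\ell$ with a pendant edge.
\end{theorem}

Thus rows, round tables and grids of bounded size, all of which suffice against pairs~\cite{glitzner}, fail against triples. Our last result shows that Theorem~\ref{thm:main} depends on agents needing only one good neighbour. It does not extend to all preferences under which extra neighbours are harmless.

\begin{theorem}\label{thm:two}
There is a constant $k_0$ such that for every $s\geq 2$ there are agents with valuations in $\{0,3,4,5\}$ for one another, for whom every arrangement with at most $s$ seats per table is blocked by a coalition of at most $k_0$ agents. This holds both when an agent's utility is the sum of their valuations of their neighbours and when it is the second-highest of these valuations.
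\end{theorem}

We have not optimised constants, and for small $k$ Theorem~\ref{thm:suns} gives the better bound. Both positive results use Scarf's lemma, so we do not obtain a polynomial-time algorithm for $k\geq3$.

\subsection{Related Work}

\textbf{Seat arrangement} was introduced by Bodlaender et al.~\cite{bodlaender}. Most work, for example~\cite{berriaud}, fixes the seating graph and studies envy or swaps of seats. We take both the design perspective and the model from Glitzner~\cite{glitzner}. We know of no earlier bound on the table size that is independent of the number of agents for any $k\geq3$.

\textbf{Coalition formation} with preferences based on the best member goes back to Cechl\'arov\'a and Romero-Medina~\cite{cechlarova}, who obtain stable partitions for strict preferences without a bound on the group size. Fanelli et al.~\cite{fanelli} limit the size of blocking coalitions in fractional hedonic games. When the groups formed and the blocking coalitions obey the same size limit, stable outcomes may fail to exist~\cite{biro,levinger}. We let the two limits differ and ask how far apart they must be.

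\textbf{Near-feasible stable matching} supplies our starting point. Aharoni and Fleiner~\cite{aharoni} used Scarf's lemma~\cite{scarf} to obtain fractional stable matchings in hypergraphs and to reprove Tan's theorem. Nguyen and Vohra~\cite{nguyen} and Cs\'aji~\cite{csaji} round such solutions by changing capacities. In our setting, that would put an agent in several groups, and merging overlapping groups gives no bound on their size. In a related exchange model, Cs\'aji and Nguyen~\cite{csajinguyen} restore stability by adding participants, of which linearly many may be needed. Our rounding seats every agent exactly once and adds nobody.

\textbf{Confluent flows}, in which all flow leaves each vertex along one arc, are the closest relative of our rounding problem. Applied to the fractional paths of Section~\ref{sec:flow}, the theorem of Chen et al.~\cite{chen} would give tables of size $O(k^2\log n)$. The work in proving Theorem~\ref{thm:main} lies in removing the dependence on $n$.

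\subsection{Structure of the Paper}

Section~\ref{sec:prelim} gives the definitions and reduces the design problem to a rounding problem on digraphs. Section~\ref{sec:construct} solves that problem and proves Theorems~\ref{thm:main} and~\ref{thm:suns}. Section~\ref{sec:limits} proves the impossibility results, and Section~\ref{sec:conclusion} lists open questions.

\section{Formal Definitions and Preliminary Results}\label{sec:prelim}

\subsection{Formal Definitions}

\begin{definition}[Preferences and Arrangements]
A \emph{preference system} is a set $A$ of $n$ agents together with a weak order $\succsim_v$ on $A\setminus\{v\}$ for each $v\in A$. An \emph{arrangement} is an injective map from $A$ to the vertices (\emph{seats}) of a simple \emph{seating graph}. The components of this graph are the \emph{tables}. Agents on adjacent seats are \emph{neighbours}.
\end{definition}

\begin{definition}[$k$-Stability]
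A non-empty set $S\subseteq A$ \emph{blocks} an arrangement if every $v\in S$ strictly prefers some member of $S\setminus\{v\}$ to all neighbours of $v$. An arrangement is \emph{$k$-stable} if no set of at most $k$ agents blocks it.
\end{definition}

In particular, an agent without neighbours prefers any company. Let each member of a blocking set point to a member they prefer to their neighbours. Following the pointers yields a \emph{blocking cycle}: a cyclic sequence of at least two distinct agents, each of whom strictly prefers the next to all their neighbours. So an arrangement is $k$-stable exactly when it has no blocking cycle of length at most $k$.

Digraphs are finite and may have loops, which count as cycles of length one. Throughout, $k\geq2$.

\begin{definition}[Tilings and Successor Maps]
A \emph{fractional $k$-tiling} of a digraph $D$ assigns weights $x_C\geq0$ to the directed cycles of length at most $k$ so that $\sum_{C\ni v}x_C=1$ for every vertex $v$. A \emph{successor map} $\sigma$ chooses an out-neighbour $\sigma(v)$ for every vertex $v$. Its graph $G_\sigma$ has the vertices of $D$ and the edges $\{v,\sigma(v)\}$ with $v\neq\sigma(v)$.
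\end{definition}

Each component of $G_\sigma$ contains exactly one directed cycle of $\sigma$. When the vertices of $D$ are agents, we regard $G_\sigma$ as an arrangement without empty seats.

\subsection{Background}

We use three classical tools.

\begin{lemma}[Scarf~\cite{scarf}; see also~\cite{aharoni,csaji}]\label{lem:scarf}
Let $Q$ be a non-negative matrix without zero columns, and let each row strictly rank the columns in which it is positive. There is an $x\geq0$ with $Qx\leq\mathbf 1$ such that, for every column $j$, some row $i$ with $Q_{ij}>0$ has $(Qx)_i=1$ and ranks every column $j'$ with $Q_{ij'}x_{j'}>0$ at least as high as $j$.
\end{lemma}

\begin{lemma}[Haxell~\cite{haxell}]\label{lem:haxell}
Let $\mathcal F_1,\dots,\mathcal F_p$ be families of non-empty sets of size at most $k$. Suppose that for every non-empty $J\subseteq\{1,\dots,p\}$, every set that meets all members of $\bigcup_{j\in J}\mathcal F_j$ has more than $(2k-1)(|J|-1)$ elements. Then one can choose pairwise disjoint sets, one from each family.
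\end{lemma}

Haxell states this for sets of equal size; smaller sets can be padded with new elements. The third tool is the lopsided local lemma of Erd\H{o}s and Spencer~\cite{erdosspencer}. The form below follows from \cite[Theorem~6.1]{moser} by giving each event $E$ the parameter $2\Pr[E]$.

\begin{lemma}\label{lem:lll}
Consider finitely many independent random variables with finite ranges, and finitely many events, each of which prescribes the values of some of the variables. Two events \emph{conflict} if they prescribe different values for a variable. Suppose that, for every event $E$, the probabilities of $E$ and of the events that conflict with it sum to at most $1/4$. Then with positive probability none of the events occurs.
\end{lemma}

\subsection{From Preferences to Fractional Tilings}

The next lemma, an application of Scarf's lemma in the manner of~\cite{aharoni}, plays the role that stable partitions play for pairs.

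\begin{lemma}\label{lem:reduce}
For every preference system there is a digraph $D$ on $A$, with a fractional $k$-tiling, such that $G_\sigma$ is $k$-stable for every successor map $\sigma$ of $D$.
\end{lemma}
\begin{proof}
Let $Q$ be the incidence matrix whose rows are the agents and whose columns are all directed cycles on $A$ of lengths $2,\dots,k$. Agent $v$ ranks the cycles through $v$ by the successor of $v$ on them, breaking ties arbitrarily. Take $x$ from Lemma~\ref{lem:scarf} and give the loop at $v$ the weight $1-(Qx)_v$. Let $D$ be the union of the cycles of positive weight, including loops. The weights form a fractional $k$-tiling of $D$.

Let $\sigma$ be a successor map of $D$, and let $C$ be any column. Let $v\in C$ be the row that Lemma~\ref{lem:scarf} provides for $C$. Then $v$ has no loop in $D$, and $v$ likes every out-neighbour in $D$ at least as much as their successor on $C$. Since $\sigma(v)$ is a neighbour of $v$ in $G_\sigma$, the cycle $C$ does not block.
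\end{proof}

It remains to find a successor map with small components.

\section{Constructing Stable Arrangements}\label{sec:construct}

In Sections~\ref{sec:sun}--\ref{sec:round}, $D$ is a digraph with a fractional $k$-tiling $x$. We begin with the simpler of the two constructions.

\subsection{Tables with Three Neighbours per Seat}\label{sec:sun}

\begin{theorem}\label{thm:roundsun}
$D$ has a successor map $\sigma$ such that every component of $G_\sigma$ is a sun with fewer than $6k^3$ vertices.
\end{theorem}
\begin{proof}
Give each arc the total weight of the cycles that use it. This is a doubly stochastic matrix, so by Birkhoff's theorem some permutation $\pi$ is a successor map of $D$. The cycles of $\pi$ may be long. We shall interrupt them frequently by disjoint short cycles.

Put $L=2k^2$. Divide each cycle of $\pi$ into \emph{segments} of $L$ consecutive vertices and one remainder of fewer than $L$ consecutive vertices. For a segment $I$, let $\mathcal F_I$ consist of the cycles of positive weight that meet $I$. Let $J$ be a set of segments, let $\mathcal F=\bigcup_{I\in J}\mathcal F_I$, and suppose that a vertex set $X$ meets all cycles in $\mathcal F$. Then
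\[
L|J|=\sum_{I\in J}\sum_{v\in I}\sum_{C\ni v}x_C\leq k\sum_{C\in\mathcal F}x_C\leq k|X|,
\]
so $|X|\geq2k|J|$. By Lemma~\ref{lem:haxell}, there are pairwise disjoint cycles $C_I\in\mathcal F_I$. Let $R$ be the set of their vertices. Let $\sigma$ follow these cycles on $R$ and agree with $\pi$ elsewhere.

A cycle of $\pi$ that avoids $R$ has no segment, so it becomes a component with fewer than $L$ vertices. Every other vertex outside $R$ lies on a maximal path of $\pi$ that avoids $R$. Such a path contains no whole segment, so it has at most $3(L-1)$ vertices. It leads into a vertex of $R$, and different paths lead into different vertices because $\pi$ is injective. Hence the component of $C_I$ is a sun with at most $k(3L-2)<6k^3$ vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suns}]
Apply Theorem~\ref{thm:roundsun} to the digraph of Lemma~\ref{lem:reduce}.
\end{proof}

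The bound $|X|\geq2k|J|$ leaves the slack required by Annamalai's algorithmic version of Haxell's theorem~\cite[Theorem~1.3]{annamalai}. For fixed $k$, this arrangement can therefore be computed in polynomial time once the vector of Lemma~\ref{lem:scarf} is known.

\subsection{Roots and Random Pointers}\label{sec:flow}

A sun can be large because each of its $k$ central vertices may receive a path of length about $k^2$. We now aim to spread the vertices so that each central vertex receives only about $k$ of them.

Fix a maximal family of disjoint cycles of positive weight. Call these cycles \emph{roots}, and let $R$ be the set of their vertices. Put $c=3k$.

\begin{lemma}\label{lem:paths}
Every vertex $v$ can be given a directed path $P_v$ that starts at $v$, has at most $k$ vertices and meets $R$ exactly in its last vertex, so that each vertex lies on at most $c$ of these paths.
\end{lemma}
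\begin{proof}
By maximality, every cycle of positive weight meets $R$. For each such cycle $C$ and each $v\in C$, take the path along $C$ from $v$ to the first vertex of $R$, with weight $x_C$. (For $v\in R$ it is a single vertex.) The paths starting at any vertex have total weight $1$. The \emph{load} of a vertex, the total weight of the paths containing it, is at most $k$.

We round as in Beck and Fiala~\cite{beck}. Suppose that $p>0$ paths have non-integral weights. They have at most $p/2$ different starting vertices, and fewer than $p/2$ vertices lie on more than $2k$ of them. So we can vary the $p$ weights, preserving the total at each starting vertex and the load of each vertex on more than $2k$ of these paths, until some weight becomes $0$ or $1$. Repeat this until all weights are integral. The load of a vertex changes only once it lies on at most $2k$ non-integral paths, so it ends at most $3k$.
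\end{proof}

Send one unit of flow along each $P_v$, and cancel flow around directed cycles. The result is an acyclic integral flow $g$. Put $f(v)=1+\sum_u g(u,v)$, so that $f(v)\leq c$. The flow leaving $v$ is $f(v)$ if $v\notin R$ and zero otherwise. Call the arcs with positive flow \emph{flow arcs}. At most $c$ of them enter any vertex, and at most $c$ leave it.

Let each $v\notin R$ independently choose a \emph{pointer} $\rho(v)$, equal to $w$ with probability $p(v,w)=g(v,w)/f(v)$. The \emph{trajectory} of a vertex $u$ is the path $u,\rho(u),\rho(\rho(u)),\dots$, which ends on reaching $R$. By induction along a topological order, the expected number of trajectories containing $v$ is $f(v)$.

For a vertex set $S$, let $Z(S)$ be the number of vertices whose trajectory meets $S$. We call $m(S)=\E Z(S)$ the \emph{mass} of $S$. The mass is monotone and subadditive, and $|S|\leq m(S)\leq c|S|$. Note that $Z(S)$ does not depend on the pointers of the vertices in $S$.

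Trajectories can be arbitrarily long, so it is important that the following bound does not involve their length.

\begin{lemma}\label{lem:tail}
For every vertex set $S$ and every $F$,
\[
\Pr[Z(S)\geq F]\leq\exp\Bigl(\frac{2m(S)-F}{4c^2}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $h(v)$ be the expected number of trajectories that reach $v$ without meeting $S$ earlier. Then
\[
h(v)=1+\sum_{u\notin S\cup R}h(u)p(u,v),\qquad 1\leq h(v)\leq c,\qquad m(S)=\sum_{v\in S}h(v).
\]
Reveal the pointers of the vertices outside $S\cup R$ in reverse topological order. At any stage, let $B$ consist of $S$ and the revealed vertices whose trajectories meet $S$. Put
\[
\Psi=\frac{|B|}{2}+\sum_{u}h(u)\sum_{w\in B}p(u,w),
\]
where $u$ ranges over the unrevealed vertices outside $S\cup R$. Initially $\Psi=m(S)-|S|/2$, and finally $\Psi=Z(S)/2$.

When $v$ is revealed, it joins $B$ with probability $q=\sum_{w\in B}p(v,w)$. No vertex with a flow arc to $v$ has been revealed yet. Hence $\Psi$ decreases by $qh(v)$ and, if $v$ joins $B$, also increases by $h(v)-\frac12$. Put $\alpha=1/(2c^2)$ and $y=\alpha(h(v)-\frac12)\in[0,1]$. Then
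\[
e^y-1\leq y+y^2\leq\alpha h(v)-\alpha/2+\alpha^2c^2=\alpha h(v).
\]
So this step multiplies $e^{\alpha\Psi}$ by a factor with conditional expectation $e^{-\alpha qh(v)}(1+q(e^y-1))\leq1$. Therefore $\E e^{\alpha Z(S)/2}\leq e^{\alpha m(S)}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Exits}

The pointers alone do not give small components, because a long trajectory can have very large mass. We shall divert such trajectories along short routes to the roots. These routes must meet every set of large mass while seldom meeting one another.

\begin{lemma}\label{lem:exits}
There is a family of vertex sets, called \emph{exits}, with weights $\mu(Q)>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item each exit $Q$ has at most $3k$ vertices, $Q\cap R$ is a single root, and every vertex of $Q$ can reach this root within $D[Q]$;
\item the exits that meet any vertex set $S$ have total weight at least $m(S)$;
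\item the exits that contain a given vertex have total weight at most $36k^2$, and so do the exits that meet a given exit.
\end{enumerate}
\end{lemma}
\begin{proof}
For each vertex $u$, sample its trajectory $v_0,v_1,\dots$ and an independent uniform residue $\theta$ modulo $k$. Cut the trajectory after every $v_i$ with $i\equiv\theta$. This gives \emph{pieces} of at most $k$ vertices. A piece with last vertex $v$ \emph{produces} the union of the piece, the path $P_v$, and the root in which $P_v$ ends. Let $\mu(Q)$ be the expected number of pieces, summed over all $u$, that produce $Q$. The exits are the sets with $\mu(Q)>0$.

Property (i) holds by construction. Property (ii) holds because a trajectory that meets $S$ has a piece that meets $S$.

For (iii), fix a vertex $z$. In expectation, $f(z)\leq3k$ pieces contain $z$. For $v\notin R$, in expectation $f(v)/k\leq3$ pieces end at $v$, and $z$ lies on at most $3k$ paths $P_v$. For $v\in R$, the path $P_v$ adds nothing to the piece. So in expectation at most $12k$ pieces contain $z$ or are followed by a path containing $z$. It follows that a vertex outside $R$ lies in exits of total weight at most $12k$, and a root lies in exits of total weight at most $12k^2$. An exit consists of one root and at most $2k$ other vertices, which gives (iii).
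\end{proof}

\emph{Select} each exit $Q$ with probability $\mu(Q)/(200k^2)$, independently of the other exits and of the pointers. Call a family of exits \emph{connected} if its intersection graph is connected. For every vertex $z$ and every $j\geq1$,
\begin{equation}\label{eq:cluster}
\sum_{\mathcal Q}\Pr[\text{all exits in $\mathcal Q$ are selected}]\leq\frac{j^{j-2}}{(j-1)!}\,(0.18)^j\leq(0.18e)^j\leq2^{-j},
\end{equation}
where the sum is over the connected families $\mathcal Q$ of $j$ exits whose union contains $z$. To see this, number the exits so that the first contains $z$, which can be done in at least $(j-1)!$ ways. There are $j^{j-2}$ possible spanning trees. For each of them, sum over the exits one leaf at a time, using (iii) and $36/200=0.18$.

\subsection{Tables of Nearly Quadratic Size}\label{sec:round}

\begin{theorem}\label{thm:round}
$D$ has a successor map $\sigma$ whose cycles have length at most $k$ and such that every component of $G_\sigma$ has fewer than $500k^2\lceil50\log_2k\rceil$ vertices.
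\end{theorem}
\begin{proof}
Put
\[
t=\lceil50\log_2k\rceil,\qquad K=200k^2t,\qquad F=500k^2t.
\]
A \emph{seed} is a root or a connected family of fewer than $t$ exits. We use the same letter $X$ for a seed and for its set of at most $3kt$ vertices. A seed is \emph{active} if it is a root or if all its exits are selected. By~\eqref{eq:cluster}, for every vertex $z$,
\begin{equation}\label{eq:seed}
\sum_{\text{seeds }X\ni z}\Pr[X\text{ is active}]\leq2.
\end{equation}

The \emph{basin} $B(X)$ consists of the vertices whose trajectory meets $X$ and has mass less than $K$ before its first vertex in $X$. It contains $X$, and if $u\in B(X)\setminus X$ then $\rho(u)\in B(X)$. We can thus find it by a breadth-first search in a fixed order. The search starts with $X$. For each vertex $w$ found, it inspects the pointers of the vertices $u\notin X$ with a flow arc to $w$, and it adds $u$ if $\rho(u)=w$ and the mass condition holds. We stop as soon as $F$ vertices have been found. A \emph{run} of the search is specified by the values of the pointers it inspects, so different runs are mutually exclusive.

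\medskip\noindent\emph{Bad events.} We define three kinds of events, each with a vertex set called its \emph{support}.
\begin{enumerate}[label=(\Alph*)]
\item Let $S$ be a path of flow arcs that avoids $R$ and has mass at least $K$, but has mass less than $K$ without its last vertex. The event is that the trajectory of its first vertex begins with $S$ and no exit meeting $S$ is selected. The support is $S$.
\item For a connected family of exactly $t$ exits, the event is that all are selected. The support is their union.
\item For a seed $X$ and a run of its search that finds $F$ vertices, the event is that $X$ is active and this run occurs. The support consists of $X$ and the inspected vertices.
\end{enumerate}
Each support has at most $(c+1)F\leq4kF$ vertices. Events with disjoint supports do not conflict. Indeed, an event prescribes pointers only in its support, an exit that it requires to be selected lies inside its support, and an exit that it requires to be unselected meets its support.

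\medskip\noindent\emph{Probabilities.} Fix a vertex $v$. We bound the total probability of the events whose support contains $v$.

For (A), Lemma~\ref{lem:exits}(ii) shows that no exit meeting $S$ is selected with probability at most $e^{-K/(200k^2)}=e^{-t}$. A trajectory begins with at most one of the paths $S$, and the expected number of trajectories containing $v$ is at most $c$. So the total is at most $ce^{-t}$.

For (B), the total is at most $2^{-t}$ by~\eqref{eq:cluster}.

For (C), if $v$ is in the support, then $B(X)$ contains a vertex $w$ that is either $v$ or the head of a flow arc leaving $v$. There are at most $c+1\leq4k$ choices of $w$. Since $|B(X)|\leq Z(X)$, each choice contributes at most
\begin{equation}\label{eq:C}
\sum_X\Pr[X\text{ is active}]\cdot\Pr[w\in B(X)\text{ and }Z(X)\geq F].
\end{equation}
If $w\in B(X)$, then the trajectory of $w$ begins with a possibly empty path $S$ of mass less than $K$, followed by a vertex $z\in X$. For given $S$ and $z$, this event depends only on the pointers in $S$, so it is independent of $Z(X\cup S)$. Moreover, $Z(X)\leq Z(X\cup S)$ and $m(X\cup S)\leq3ktc+K=209k^2t$. By Lemma~\ref{lem:tail},
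\[
\Pr[Z(X\cup S)\geq F]\leq\exp\bigl((418-500)t/36\bigr)\leq e^{-t}.
\]
We sum first over the seeds containing $z$, using~\eqref{eq:seed}, and then over $(S,z)$. For each of the $K$ possible values of $|S|$, the probabilities of the initial paths $(S,z)$ sum to at most $1$. Hence~\eqref{eq:C} is at most $2Ke^{-t}$.

Altogether, the events whose support contains $v$ have total probability at most $(3k+1+8kK)2^{-t}\leq9kK2^{-t}$. The sum in Lemma~\ref{lem:lll} is therefore at most
\[
4kF\cdot9kK\,2^{-t}=3.6\cdot10^6\,k^6t^2\,2^{-t}\leq3.6\cdot10^6\,t^2\,2^{-0.88t}<\tfrac14,
\]
as $t\geq50$. So we may fix pointers and selected exits for which no bad event occurs.

\medskip\noindent\emph{The successor map.} Let $W$ be the union of $R$ and the selected exits. Consider the maximal connected families of selected exits, together with the roots that lie in no selected exit. Since no event (B) occurs, these are active seeds, and they partition $W$.

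On $R$, let $\sigma$ follow the roots. At any other vertex of one of these seeds $X$, let $\sigma$ take the first step of a shortest path to $R$ in $D[X]$, which exists by Lemma~\ref{lem:exits}(i). Outside $W$, let $\sigma=\rho$. The cycles of $\sigma$ are exactly the roots, and $\sigma$ maps each of these seeds into itself.

Starting from any vertex $u$, the map $\sigma$ follows the trajectory of $u$ until it first meets $W$, say in the seed $X$. The part of the trajectory before that point meets no selected exit. Since no event (A) occurs, it has mass less than $K$, so $u\in B(X)$. The vertices $u$ and $\sigma(u)$ lead to the same seed, and thus each component of $G_\sigma$ lies in the basin of one active seed. Since no event (C) occurs, that basin has fewer than $F$ vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:round} to the digraph of Lemma~\ref{lem:reduce}. A component of $G_\sigma$ is a tree if its directed cycle has length at most two. Otherwise, that cycle is its only cycle.
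\end{proof}

The exponent in Theorem~\ref{thm:round} is best possible.

\begin{proposition}\label{prop:gap}
For every $k\geq3$ there is a digraph with a fractional $k$-tiling in which, for every successor map $\sigma$, some component of $G_\sigma$ has at least $k^2/(4\ln k)$ vertices.
\end{proposition}
\begin{proof}
By Bollob\'as~\cite{bollobas}, there is a $k$-regular graph $H$ of girth greater than $k^2$, say on $N$ vertices, with independence number at most $2N\ln k/k$. Let the vertices of $D$ be the $kN/2$ edges of $H$. For each vertex of $H$, join the $k$ edges at that vertex into a directed cycle of weight $1/2$. Any other cycle of $D$ gives a cycle of $H$ that is no longer, so it has length greater than $k^2$.

If all components of $G_\sigma$ have at most $k^2$ vertices, then the cycles of $\sigma$ correspond to an independent set in $H$. There are then at most $2N\ln k/k$ components, and the bound follows by averaging.
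\end{proof}

\subsection{Forming Teams}

As in~\cite{glitzner}, a team is a table that is a clique, and adding edges to the seating graph preserves stability. Let $s_k=O(k^2\log k)$ be the smaller of the bounds in Theorems~\ref{thm:roundsun} and~\ref{thm:round}. The planner can fix the number of teams and their capacity before learning the preferences.

\begin{corollary}
For every $s\geq s_k$, every preference system with $n$ agents has a $k$-stable arrangement on $\lceil n/(s-s_k+1)\rceil$ cliques with $s$ seats each.
\end{corollary}
\begin{proof}
Place the tables of a $k$-stable arrangement, each with at most $s_k$ agents, into the cliques one at a time. Start a new clique only when the next table does not fit. Every clique except the last one used receives at least $s-s_k+1$ agents.
\end{proof}

For more general utilities we obtain an approximate guarantee, which Theorem~\ref{thm:two} shows cannot be made exact for large $k$.

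\begin{corollary}
Suppose that each agent has a non-negative, monotone and subadditive utility for sets of teammates. There is a partition into teams of size at most $s_k$ such that no coalition of at most $k$ agents can give every member more than $k-1$ times their current utility.
\end{corollary}
\begin{proof}
Let each agent rank the others by the utility of having them as the only teammate, and turn the tables of a $k$-stable arrangement into teams. By monotonicity, no agent gains by leaving alone. Any coalition of $2,\dots,k$ agents has a member $v$ who values no other single member above the best teammate of $v$. Subadditivity and monotonicity give the bound for $v$.
\end{proof}

\section{Limits of Table Design}\label{sec:limits}

\subsection{The Size of the Tables}

The next result shows that the table size must grow at least linearly in $k$. For $k=n$, it shows that stability against all coalitions can force a single table.

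\begin{proposition}\label{prop:cyclic}
Let the agents be the residues modulo $n$, and let agent $i$ have the preferences $i+1\succ_i i+2\succ_i\dots\succ_i i+n-1$. Every $k$-stable arrangement occupies at most $\lceil n/k\rceil$ tables.
\end{proposition}
\begin{proof}
Suppose that $t\geq2$ tables are occupied, and let each integer stand for its residue. Let $\nu(i)$ be the least integer greater than $i$ at the same table as $i$. The map $\nu$ is injective. If $i<j<\nu(i)$, then $i$ prefers $j$ to all neighbours of $i$.

For an integer $y$, let $a(y)$ be the integer $i\leq y$ that maximises $\nu(i)$, and put $r(y)=\nu(a(y))-1$. The last members of the $t$ tables up to $y$ have distinct values of $\nu$, all greater than $y$. Hence $r(y)\geq y+t-1$. In particular $r(r(y))>r(y)$, which implies $y<a(r(y))\leq r(y)$.

Put $y_0=a(0)$, so that $a(y_0)=y_0$, and let $y_{j+1}=r(y_j)$. Let $p$ be the first index with $y_p\geq y_0+n$. Then $p\leq\lceil n/(t-1)\rceil$, and
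\[
a(y_j)<a(y_{j+1})<\nu(a(y_j))\quad\text{for all }j,\qquad a(y_{p-1})<y_0+n<\nu(a(y_{p-1})).
\]
So $a(y_0),\dots,a(y_{p-1})$ is a blocking cycle. By $k$-stability $p>k$, and hence $t-1<n/k$.
\end{proof}

\subsection{The Shape of the Tables}

Both remaining theorems use many copies of a gadget. We link the copies by extra coalitions that force almost all agents to be well seated, yet create no short cycles between copies.

\begin{lemma}\label{lem:lift}
Let $U$ be a finite non-empty set, let $\ell,s\geq2$ and let $\delta>0$. There are a finite non-empty set $W$ and a family of $\ell$-element subsets of $A=U\times W$, called \emph{blocks}, with the following properties, where the sets $U\times\{w\}$ are called \emph{copies}.
\begin{enumerate}[label=(\roman*)]
\item Every set of more than $\delta|A|$ elements of $A$ contains a block.
\item For every $T\subseteq A$ with $|T|\leq s$, the bipartite incidence graph between the elements of $T$ and the collection of all copies and blocks is a forest.
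\end{enumerate}
\end{lemma}
\begin{proof}
By Erd\H{o}s and Hajnal~\cite{erdoshajnal}, there is an $\ell|U|$-uniform hypergraph $H$, on some vertex set $W$, whose incidence graph has no cycle through at most $s$ edges of $H$, and in which every set of more than $\delta|W|$ vertices contains an edge. Partition each edge $h$ into $\ell$-element sets $h_u$ for $u\in U$. The blocks are the sets $\{u\}\times h_u$.

A set of more than $\delta|A|$ elements has more than $\delta|W|$ elements with the same first coordinate, which gives (i).

Suppose that the graph in (ii) has a cycle. Copies are disjoint and a block meets a copy at most once, so the cycle passes through at least two blocks, and through at most $s$. Project it to $W$. Each block is entered and left at different vertices of $W$. Successive blocks, whether or not a copy lies between them, have intersecting projections, so they come from different edges of $H$. We obtain a closed walk in the incidence graph of $H$ that never immediately retraces a step and passes through at most $s$ edges of $H$. Such a walk contains a cycle, a contradiction.
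\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Choose an odd $q>\max\{s,3\}$. The gadget $U$ is a ring of directed $\ell$-cycles $E_1,\dots,E_q$, with indices modulo $q$. The cycles $E_i$ and $E_{i+1}$ share one agent $z_i$, and there are no other intersections. Apply Lemma~\ref{lem:lift} with $\delta=1/(2s|U|)$, and put a directed $\ell$-cycle on each block.

Call the cycles on the blocks and the copies of the $E_i$ \emph{circuits}. Each arc lies on exactly one circuit. By Lemma~\ref{lem:lift}(ii), a directed cycle of length at most $s$ in the union of the circuits stays in one copy or one block. It cannot go around a ring, as $q>s$. Hence it is a circuit.

Each agent ranks first their successors in their own copy, with $z_i$ preferring the successor on $E_{i+1}$ to the successor on $E_i$. Next come their successors on blocks, and then all other agents, each part in any strict order.

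Suppose that there is a $k$-stable arrangement on a graph with at most $s$ seats per table and no $\ell$-cycle with a pendant edge. Delete the empty seats, which may split some tables. Call an agent \emph{unhappy} if none of their successors is a neighbour. A block of unhappy agents would be a blocking set, so there are at most $\delta|A|=|W|/(2s)$ unhappy agents. Their tables hold at most $|W|/2$ agents. Fix a copy that meets none of these tables.

Let $T$ be a table that meets this copy. Every agent in $T$ has a successor as their best neighbour. Following best neighbours leads to a directed cycle of length at most $s$, which is a circuit. Its seats form an $\ell$-cycle. As $T$ is connected and this cycle has no pendant edge, $T$ contains no other agents. Say that such a circuit is \emph{seated}. Thus every agent of our copy lies on exactly one seated circuit, and their best neighbour is their successor on it.

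Consider the circuits $E_i$ of our copy. If $E_i$ is seated, then $E_{i+1}$ is not, since they share an agent. If neither is seated, then every member of $E_i$ prefers their successor on $E_i$ to their best neighbour, and $E_i$ blocks. So seated and unseated circuits alternate around the ring. This is impossible because $q$ is odd.
\end{proof}

Taking $\ell=s=k$ shows that, for $k\geq3$, tables of $k$ seats do not suffice for $k$-stability, whatever their shape.

\subsection{Agents Who Need Two Neighbours}

In this section, each agent $u$ has a non-negative valuation of each other agent. The utility of a set of neighbours is either the sum of the valuations or the second-highest valuation (zero if there are fewer than two neighbours). A coalition \emph{blocks} if each member has strictly higher utility for the set of other members than for their current neighbours.

We replace the odd ring by a gadget whose instability survives a number of repairs proportional to its size.

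\begin{lemma}\label{lem:beats}
There is a constant $d\geq320$ such that, for every $s$, there is a $d$-regular graph $\Gamma$ of girth greater than $s$, say on $N$ vertices, with the following property. In each pair of adjacent edges, one edge can be declared to \emph{beat} the other so that, for every set $M$ of at most $40N$ edges, some edge outside $M$ beats all edges of $M$ adjacent to it.
\end{lemma}
\begin{proof}
Regular graphs of any given degree and arbitrarily large girth exist~\cite{erdossachs}. Decide each pair independently by a fair coin. It suffices to treat sets with $|M|=40N$, of which there are at most $d^{40N}$.

Fix $M$. Fewer than $N/4$ vertices meet more than $320$ edges of $M$. So at least $dN/2-dN/4-40N\geq dN/8$ edges outside $M$ are adjacent to at most $640$ edges of $M$. Each of them beats all its adjacent edges in $M$ with probability at least $2^{-640}$, independently of the others. The probability that some $M$ fails is thus at most $\exp\bigl(N(40\ln d-2^{-643}d)\bigr)$, which is less than $1$ for a large enough constant $d$.
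\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{The instance.} Take $d$, $\Gamma$ and $N$ from Lemma~\ref{lem:beats}. For each pair of adjacent edges $e,f$ of $\Gamma$, create one agent, the \emph{port} of $e$ and $f$. For each edge $e$, arrange its $2d-2$ ports in a cyclic order and insert two new \emph{private} agents after each port. Call the resulting cyclic sequence the \emph{circuit} $C_e$. Two circuits share at most one agent. The set $U$ of all these agents has size at most $3d^2N$.

Put $k_0=12d^2+1$ and $\delta=1/(12d^2)$. Apply Lemma~\ref{lem:lift} with $\ell=k_0$, and order each block cyclically. Let $n=|U||W|$. In every block, and in every circuit of every copy, draw arcs from each member to the next two members. An agent's valuation of the head of such an arc is:
\begin{itemize}
\item $3$ for an arc of a block;
\item $5$ for an arc of $C_e$ that leaves the port of $e$ and $f$, where $e$ beats $f$;
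\item $4$ for any other arc of a circuit.
\end{itemize}
All other valuations are $0$. Blocks and circuits have at most $k_0$ members. Suppose that some arrangement with at most $s$ seats per table is blocked by none of them.

\medskip\noindent\emph{Counting arcs.} An arc is \emph{internal} if its ends sit at the same table. Let $\gamma(v)$ and $\beta(v)$ be the numbers of internal circuit arcs and internal block arcs leaving $v$, and put $a(v)=\min\{2,\gamma(v)\}+\beta(v)$. Call $v$ \emph{rich} if $a(v)\geq3$.

An agent with $a(v)\leq1$ values at most one agent at their table positively. Under either utility, they strictly prefer any block containing them. So these agents contain no block, and there are at most $\delta n$ of them. With $r$ denoting the number of rich agents,
\begin{equation}\label{eq:low}
\sum_va(v)\geq2n-2\delta n+r.
\end{equation}

A \emph{trace} is a non-empty intersection of a table with a copy or a block. By Lemma~\ref{lem:lift}(ii), the sum of $|Y|-1$ over all traces $Y$ is at most $n$. In particular, at most $n/(k_0-1)=\delta n$ blocks lie wholly at one table. As $k_0$ is odd, the arcs of a block form two Hamilton cycles. So a trace $Y$ of a block contains at most $2(|Y|-1)$ of its arcs, unless it is the whole block, when it contains two more.

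Call the traces of copies \emph{clusters}, and define the \emph{deficit} of a cluster $X$ as
\[
\df(X)=\sum_{v\in X}\max\{0,2-\gamma(v)\}.
\]
Then $\sum_{v\in X}\min\{2,\gamma(v)\}=2(|X|-1)-(\df(X)-2)$. Summing over all traces gives
\[
\sum_va(v)\leq2n+2\delta n-\sum_X(\df(X)-2).
\]
Together with~\eqref{eq:low}, this yields $r+\sum_X(\df(X)-2)\leq4\delta n\leq N|W|$. By averaging, some copy satisfies
\begin{equation}\label{eq:copy}
r_0+\sum_X(\df(X)-2)\leq N,
\end{equation}
where $r_0$ counts its rich agents and $X$ ranges over its clusters. We work in this copy from now on.

\medskip\noindent\emph{Few circuits are gathered.} Say that an edge $e$ of $\Gamma$ is \emph{gathered} in a cluster $X$ if $X$ contains all but at most two ports of $C_e$. There is at most one such cluster for each edge. We claim that at most $5N$ edges are gathered.

Consider a vertex of $\Gamma$ with $j\geq1$ gathered edges, and let $b$ be the largest number of them gathered in the same cluster. At least $j(j-b)/2$ pairs of them are gathered in different clusters. For each such pair, the common port is missing from the cluster of at least one of the two edges. Hence $j(j-b)/2\leq2j$, that is, $j-b\leq4$.

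After deleting at most four gathered edges at each vertex, any two adjacent gathered edges therefore have the same cluster. The remaining edges form a forest. Indeed, a cycle of them would have more than $s$ edges, each with at least $2d-4$ ports at one common table. As a port belongs to only two edges, that table would hold more than $s$ agents. This proves the claim.

\medskip\noindent\emph{Few circuits are split.} A cluster $X$ \emph{splits} $e$ if it contains an arc of $C_e$ but not all agents of $C_e$. Let $p(X)$ be the number of edges that $X$ splits. Every arc of $C_e$ has a private end, and a set that contains a private agent of $C_e$ and both successors of each of its private agents contains all of $C_e$. So each edge split by $X$ has a private agent that contributes to the deficit, and $\df(X)\geq p(X)$.

Next, we show that $\df(X)\geq3$ if $|X|\geq2$ and no edge is gathered in $X$. Suppose that $\df(X)\leq2$. The circuit arcs inside $X$ contain a directed cycle, since otherwise the last two agents in a topological order would contribute at least $3$. As $X$ contains no whole circuit, it splits every edge whose circuit supplies an arc of this cycle. There are at most $p(X)\leq2$ such circuits. Two circuits share at most one agent, so the cycle in fact uses a single circuit $C_e$. It advances around $C_e$ in steps of one or two, and therefore visits one of the two private agents that precede any given port. Both have an arc to that port. So each port of $C_e$ outside $X$ adds to the deficit, and $e$ is gathered in $X$, a contradiction.

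A cluster with one agent has $\df(X)=2$ and $p(X)=0$. Consequently $\df(X)-2\geq p(X)/3$ for all but at most $5N$ clusters, and the exceptions satisfy $\df(X)-2\geq p(X)/3-2$. By~\eqref{eq:copy},
\[
3r_0+\sum_Xp(X)\leq33N.
\]

\medskip\noindent\emph{A blocking circuit.} Let $M$ consist of the edges that are gathered, are split, or have a rich agent on their circuit. Each agent lies on at most two circuits, so $|M|\leq38N$. Every circuit with an internal arc belongs to an edge of $M$. By Lemma~\ref{lem:beats}, some edge $e\notin M$ beats all adjacent edges of $M$.

Let $v\in C_e$. No arc of $C_e$ is internal, so $\gamma(v)\leq2$, and $a(v)$ counts all agents at the table of $v$ whom $v$ values positively. There are at most two of them, because $v$ is not rich. If $\gamma(v)=0$, they have value $3$, while the two successors of $v$ on $C_e$ have value at least $4$. If $\gamma(v)>0$, then $v$ is the port of $e$ and an edge $f\in M$, and $e$ beats $f$. In that case they have value at most $4$, while the two successors on $C_e$ have value $5$. Under either utility, $v$ strictly prefers $C_e$. Hence $C_e$ blocks, a contradiction.
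\end{proof}

\section{Conclusion}\label{sec:conclusion}

When agents judge a seat by their best neighbour, a planner who designs the tables can guard against all coalitions of at most $k$ agents with a table size that depends only on $k$. For $k\geq3$, this requires tables with short cycles and some seats with three neighbours. For additive or second-best utilities and large enough $k$, no such guarantee holds.

Three questions remain open. First, for $k\geq3$ the least sufficient table size lies between $k+1$ and $O(k^2\log k)$. Proposition~\ref{prop:gap} concerns only the rounding step. It shows that a smaller exponent cannot come from rounding arbitrary fractional tilings, but it leaves room for an argument that uses the preferences further. Second, can a $3$-stable arrangement with tables of some constant size be found in polynomial time? Computing a solution to Scarf's lemma is PPAD-hard in general~\cite{kintali}, but the freedom to enlarge the tables may help. Third, our constant $k_0$ is enormous, and we do not know whether Theorem~\ref{thm:two} already holds for coalitions of three agents.

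\end{document}
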